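# The Ones That Got Away: Undoing Strategic Obscuration under Gaussian Noise and Bounded Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A job seeker sends $N$ applications, each hiding some of her $k$ optional features, and accepts the best offer. An analyst sees only the accepted application and its wage. The existing approach to this "obscurable fisherman" problem needs a linear policy and knowledge of every conditional expectation that firms use, and its sample bound is polynomial in $2^k$.

We show that the analyst needs no model of the features or of how firms score them. Suppose that $N$ is known, that offers carry independent Gaussian noise of known variance, and that mean offers are bounded by a known constant. Then one explicit correction, acting on the wage alone, answers any statistical query about *all* applications and offers, including the rejected ones. Accuracy $\varepsilon$ costs $\varepsilon^{-2}(N/\varepsilon)^{o(1)}$ samples. For $N=2^k$ we determine the worst-case cost in two regimes: small constant accuracy takes $2^{\Theta(\sqrt k\log k)}$ samples, and for fixed $k$ the minimax error from $n$ samples is $n^{-1/2+\Theta(1/\log\log n)}$.

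Two consequences follow when firms score by conditional expectations and hiding patterns are tried uniformly. For bounded features with nondegenerate second moments, a linear policy can be estimated with $2^{o(k)}$ overhead without knowing those expectations. For uniform Boolean features, all optional, and polynomially many applications per person, DNF policies can be learned in polynomial time.

## 1 Introduction

We return to the fishing village of [1].

> Every villager mails several versions of her application to the boats in the harbor, leaving out different test scores each time. Each version draws a wage offer, and she signs for the highest. A statistician later collects the signed contracts. He would much rather have the mail bag, where the blanks fall at random, but the losing applications and offers have been thrown away. He knows neither how the scores are distributed nor how the boats read a blank. He asks:
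>
> *What was in the ones that got away?*

The authors of [1] ask for the coefficients $\mathbf w$ of a linear wage policy. They name two limitations of their method: its cost is exponential in the number $k$ of optional features, and it assumes that all conditional expectations of hidden features are known. The second is close to circular, since those expectations describe the very values that the statistician cannot see. Yet without them he cannot evaluate the mean of the winning offer, let alone those of its rivals. Even for data missing *at random*, unknown propensities rule out uniformly consistent estimation unless one adds smoothness or other structure [17].

Strategic missingness with Gaussian noise turns out to be more forgiving. Section 2 sets up the model, with a known number $N$ of applications and independent Gaussian noise of known variance. In Section 3 we assume a known constant bound on mean offers and prove the following.

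- **A universal correction (Theorem 3.1).** Any statistical query about the mail bag can be answered to accuracy $\varepsilon$ from $\varepsilon^{-2}(N/\varepsilon)^{o(1)}$ contracts. The same correction works for every feature distribution, dimension and scoring rule.
- **Linear policies (Corollary 3.1).** In the market of [1], with bounded and nondegenerate features, $\mathbf w$ can be estimated at a nearly parametric rate with $2^{o(k)}$ overhead. No conditional expectation is known or learned.
- **Nonlinear policies (Corollary 3.2).** Suppose features are uniform bits, all optional, firms use conditional expectations, and agents try polynomially many random patterns. Then DNF policies are learnable in polynomial time. No statistical query algorithm achieves this from complete labeled examples [4].
- **Matching lower bounds (Theorems 3.2 and 3.3).** For worst-case queries, the overhead is optimal up to the constant in its exponent, both at fixed $k$ and at small fixed accuracy.

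Section 4 lists what remains open.

### 1.1 Related works

Self-selection models go back to Roy [18]. Cherapanamjeri et al. [8] gave efficient estimators for linear models when the chosen alternative is recorded. The case where it is not recorded is studied in [8, 13, 14, 19], and Zhou [19] solves it in polynomial time by conditioning on large responses. These works assume linear outcomes and fully observed covariates.

The closest work is [1], which maps obscured data into the model of [8]. We do not use that map. The zeros in its transformed features depend on the winning pattern, so those features are not independent of the noise. Liu and Garg [16] ask when hiding a score is penalized, and Theorem 3.3 gives the cost of detecting such a penalty.

Our starting observation is that a very high offer is almost always accepted. This is *identification at infinity* [7], in the outcome-based form of D'Haultfœuille and Maurel [10]. Estimators built on identification at infinity are known for slow rates that depend on the tails [3, 15]. Eckles et al. [11] balance a latent variable by weighting a noisy measurement of it on each side of a known cutoff, and our weights are in that spirit. Daskalakis et al. [9] use polynomials to extrapolate truncated densities. The new difficulty here is that the cutoff is the best of exponentially many unseen offers with unknown means. Our lower bounds borrow a device of Robins and Ritov [17]. Our DNF learner adapts the sieve of Bshouty et al. [6] and uses a theorem of Feldman [12].

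## 2 Model

### 2.1 Agents

An agent (she) draws $\mathbf x\in\mathbb R^d$ from a distribution $\mathcal D$. The first $k$ features are optional. The *application* with *pattern* $O\subseteq[k]$ is $\mathbf x$ with the entries in $O$ left blank. She sends $N\ge2$ applications $z_1,\dots,z_N$ and receives offers
$$y_l=m(z_l)+\xi_l .$$
The *score* $m$ is an arbitrary function. The $\xi_l$ are i.i.d. $\mathcal N(0,1)$ and independent of the applications, so wages are measured in units of the known noise level. She accepts the largest offer. Call the winning pair $(z^\star,y^\star)$.

**Definition 2.1 (Markets).** A market is *exhaustive* if $N=2^k$ and every pattern is sent once. It is *sampled* if the $N$ patterns are i.i.d. uniform and independent of $\mathbf x$. Firms are *neutral with policy $f$* if an application with pattern $O$ has score $\mathbb E_{\mathcal D}[f(\mathbf x)\mid x_h,\ h\notin O]$.

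The market of [1] is exhaustive and neutral, with $f(\mathbf x)=\mathbf w^\top\mathbf x$. Theorem 3.1 needs none of these properties.

### 2.2 Learner

The learner (he) sees $n$ independent copies of $(z^\star,y^\star)$. He knows $N$, but not $\mathcal D$ or $m$. Write $\phi,\Phi$ for the standard normal density and distribution function, and $\|\cdot\|_\phi$ for the norm of $L^2(\phi)$.

**Definition 2.2 (Pool and queries).** The *pool* is the law of $(z_l,y_l)$ for a uniformly random $l\in[N]$. A *query* is a function $q(z,y)$ with values in a Euclidean space and $\|q\|:=\sup_z\|q(z,\cdot)\|_\phi<\infty$. Its answer is $\mathbb E_{\rm pool}\,q$.

Every $q$ with $|q|\le1$ has $\|q\|\le1$. In an exhaustive or sampled market, a pool application hides each optional feature by an independent fair coin. The pool is therefore missing completely at random.

**Example 2.1 (The noise law matters).** Give two applications scores $a\ne b$, and replace the Gaussian noise by standard Gumbel noise. The winner's identity is then independent of the winning wage. Under any weight $\omega(y^\star)$, the expected weights of the two applications stay in the ratio $e^{a-b}$. So no reweighting of wages removes the bias.

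Can accepted offers answer queries about the pool when the noise is Gaussian? In running times we count real arithmetic operations, treating $\Phi$ and one-dimensional integrals of explicit functions as primitives.

## 3 A reduction to the applicant pool

**Assumption 3.1 (Bounded scores).** $|m|\le B$ for a known $B\ge1$.

**Definition 3.1 (Correction).** An *$(\varepsilon,V)$-correction* is a linear map $q\mapsto\tilde q$ that acts on the wage variable and depends only on $N,B,\varepsilon$, such that in every market satisfying Assumption 3.1,
$$\big|\mathbb E\,\tilde q(z^\star,y^\star)-\mathbb E_{\rm pool}\,q\big|\le\varepsilon\|q\|,\qquad \mathbb E\,|\tilde q(z^\star,y^\star)|^2\le V\|q\|^2 .$$

The sample mean of $\tilde q$ then has mean squared error at most $(\varepsilon^2+V/n)\|q\|^2$. If $q=g(z)$ does not involve the wage, then $\tilde q=g(z)\,\omega(y)$ for a single signed weight $\omega$.

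**Theorem 3.1 (Universal correction).** *In the model of Section 2, under Assumption 3.1, there are explicit $(\varepsilon,V)$-corrections for all $0<\varepsilon<1$ with each of the following bounds.*

*(a) $V\le e^{C_\eta B^2}(N/\varepsilon)^\eta$, for any $\eta>0$.*

*(b) $V\le\exp(C_{N,B}\,L/\log L)$, if $L:=\log(1/\varepsilon)\ge2$.*

*(c) $V\le\exp(C_B\sqrt{\log N}\log\log N)$, if $N\ge16$ and $\varepsilon\ge e^{-\sqrt{\log N}}$.*

### 3.1 Constructing the correction

Put
$$E_a(y)=e^{ay-a^2/2},\qquad u=N\phi/\Phi,\qquad s=-\log u,\qquad K=N\phi\,\Phi^{N-1}.$$
Condition on an agent's applications. Let one of them have score $a$, and let $b$ range over the other $N-1$ scores. Its offer has density $\phi E_a$. The probability that it wins with an offer in $dy$ is $\frac1NK(y)G(y)\,dy$, where
$$G(y)=E_a(y)\prod_b\frac{\Phi(y-b)}{\Phi(y)}.\tag{1}$$
We need one linear map that approximately sends every such $G$ to its $E_a$.

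Far in the upper tail $G\approx E_a$, but using only those wages would cost a fixed power of $1/\varepsilon$. We therefore work on a lower band, where rivals still matter. There $G$ is a series in powers of $u$ with slowly varying coefficients, and its constant term is $E_a$. We extract that term.

Choose integers $R,j\ge1$ and reals $s_0\ge0$ and $D\ge j$. Define
$$I=\{y\ge0: s_0\le s(y)\le s_0+3RD\},\quad t=\max I,\quad A=\Big(\frac{32t^2}{D}\Big)^j,\quad \theta=\frac{600R^2Bt}{j}.$$
Call the parameters *admissible* if $8A\le e^D$, $\theta\le1$, and either $R\ge N$ or $s_0\ge D$.

Let $\mathcal W\subset L^2(I)$ consist of the functions $W=\sum_{r<R}u^rP_r$, where each $P_r$ is a polynomial of degree less than $j$. The first lemma says that, whatever the rivals' scores, $G$ is close to this small space.

**Lemma 3.1 (Competition is low-dimensional).** *For admissible parameters and every $G$ of the form (1) with scores in $[-B,B]$, some $W\in\mathcal W$ satisfies*
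$$4At\,\sup_I|G-W|+\|P_0-E_a\|_\phi\ \le\ \varepsilon_0:=(2\theta)^j+e^{2D-Rs_0}\,\mathbf 1\{R<N\}.$$

The second says that different powers of $u$ cannot cancel across the whole band.

**Lemma 3.2 (The constant term can be recovered).** *For admissible parameters, each $W\in\mathcal W$ determines its polynomials $P_r$, and $\|P_0\|_\phi\le4A\sqrt t\,\|W\|_{L^2(I)}$.*

Let $\Pi:L^2(I)\to L^2(\phi)$ project orthogonally onto $\mathcal W$ and then return $P_0$. By Lemma 3.2, $\|\Pi\|\le4A\sqrt t$. Since $|I|\le t$, Lemma 3.1 gives $\|\Pi G-E_a\|_\phi\le\varepsilon_0$. Define
$$\tilde q(z,\cdot)=\frac{\Pi^*q(z,\cdot)}{K}\ \text{ on } I,\qquad \tilde q(z,\cdot)=0\ \text{ elsewhere.}$$
Write $q_l=q(z_l,\cdot)$ and $a_l=m(z_l)$, and let $G_l$ be the function (1) for application $l$. Given the applications, the bias is
$$\frac1N\sum_l\Big(\int_I(\Pi^*q_l)\,G_l-\int q_lE_{a_l}\phi\Big)=\frac1N\sum_l\int q_l\,(\Pi G_l-E_{a_l})\,\phi ,$$
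which has norm at most $\varepsilon_0\|q\|$. Appendix A.2 shows that $V\le e^{s_0+6RD}$ and chooses the parameters, completing the proof of Theorem 3.1.

The argument never uses that $a_l$ is a function of $z_l$. The scores may be latent and arbitrarily dependent, provided they are bounded and independent of the noise. Taking $z_l=(l,\mathbf x)$ covers the known-index maximum model of [8], with nonlinear outcomes and unobserved abilities. Correlated noise can also be handled, at polynomial cost.

**Proposition 3.1 (Correlated noise).** *Suppose instead that the $\xi_l$ are jointly Gaussian with mean zero, unit variances and unknown correlations in $[-\varrho,\varrho]$, for a known $\varrho<1$. Under Assumption 3.1 there is an $(\varepsilon,V)$-correction, depending also on $\varrho$, with $V\le(e^{B^2}N/\varepsilon)^{C_\varrho}$.*

### 3.2 Estimating $\mathbf w$

With neutral firms, an offer has the same correlation with a shown feature as the policy itself has. So the normal equations can be read from the pool.

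**Corollary 3.1 (Unknown conditional expectations).** *Consider an exhaustive or sampled market with neutral firms and $|f|\le B$. Let $\|\mathbf x\|_2\le1$ and $\Sigma=\mathbb E\,\mathbf x\mathbf x^\top\succeq\lambda\,\mathrm{Id}$, and put $\mathbf w=\Sigma^{-1}\mathbb E[f(\mathbf x)\mathbf x]$. For every $\eta>0$ and $\varepsilon\in(0,1)$, a learner who knows only $N,B,\lambda$ achieves $\|\hat{\mathbf w}-\mathbf w\|_2\le\varepsilon$ with probability $.99$ from*
$$n=e^{C_\eta B^2}\,N^{\eta}\,(\lambda^{3/2}\varepsilon)^{-2-\eta}$$
*samples, in time $n\cdot\mathrm{poly}(d,\log n)$.*

For a linear policy, $\mathbf w$ is its coefficient vector. Otherwise it is the best linear approximation. The squared error bound stated in [1] is $\mathrm{poly}(2^k)\log n/n$, with known conditional expectations. At fixed $B$ and $\lambda$, ours is $2^{o(k)}n^{-1+o(1)}$ without them.

### 3.3 Learning nonlinear policies

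The squared offers in the pool reveal how much of $f$ each set of shown features explains. Complete labeled examples do not give this information directly.

**Corollary 3.2 (DNF policies).** *Consider a sampled market with $\mathbf x$ uniform on $\{\pm1\}^d$ and $k=d$. Let firms be neutral with a policy $f:\{\pm1\}^d\to\{\pm1\}$ given by a DNF with $p$ terms. For every $\eta>0$, in time $N^\eta\,\mathrm{poly}(d,p,1/\varepsilon)$ and with probability $.99$, the learner finds a hypothesis that disagrees with $f$ on at most an $\varepsilon$ fraction of inputs.*

This includes decision trees with $p$ leaves.

### 3.4 The overhead is necessary

Parts (b) and (c) of Theorem 3.1 cannot be improved by any estimator, except in the constants.

**Theorem 3.2 (Fixed $k$).** *Fix $k\ge1$. Consider exhaustive markets with $\mathbf x\in[-1,1]^{k+1}$ and neutral firms with the known policy $f(\mathbf x)=x_1$. There is $c_k>0$ such that, for large $n$, every estimator of $\mathbb E[x_1^2]$ errs by at least*
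$$n^{-1/2}\exp(c_k\log n/\log\log n)$$
*with probability at least $1/3$ for some $\mathcal D$.*

The target is the answer to the query $2x_1^2\,\mathbf 1\{x_1\text{ shown}\}$. So Theorem 3.1(b) with $\varepsilon=n^{-1/2}$ gives a matching upper bound.

Next define the *premium for disclosure*
$$\pi=\mathbb E_{\rm pool}[y\mid x_1\text{ shown}]-\mathbb E_{\rm pool}[y\mid x_1\text{ hidden}].$$
It vanishes for neutral firms, so an auditor must allow general scores.

**Theorem 3.3 (Fixed accuracy).** *Consider exhaustive markets with $d=k+1$ and arbitrary scores $|m|\le1$. There is $c>0$ such that, for large $k$, distinguishing $\pi\ge c$ from $\pi\le-c$ with probability $2/3$ requires $\exp(c\sqrt k\log k)$ samples.*

The premium is the answer to a query of norm $2$, so Theorem 3.1(c) matches this bound.

## 4 Conclusion and Future Work

With Gaussian noise of known variance, bounded scores and a known number of applications, any statistical query algorithm for the applicant pool can be run on accepted offers. The overhead is subpolynomial in $N/\varepsilon$, and we have identified it in two regimes.

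In an exhaustive market, our bound for $\mathbf w$ is subexponential in $k$ but not polynomial. Our lower bounds concern other targets, so they leave room for faster estimators of $\mathbf w$ itself. We have not optimized the constants, which are large. It would also be useful to allow unbounded scores, or a number of applications that varies across agents and is not observed.

## A Supplementary material

### A.1 Algorithm to compute the correction

**Algorithm 1** (answer a query $q$)

1. Form the Gram matrix in $L^2(I)$ of the $Rj$ functions $u(y)^ry^i$, for $0\le r<R$ and $0\le i<j$.
2. Invert it to obtain the dual basis of $\mathcal W$. Let $e_i^*$ be the element dual to $u^0y^i$.
3. Set $\tilde q(z,y)=\mathbf 1_I(y)K(y)^{-1}\sum_{i<j}e_i^*(y)\int v^iq(z,v)\phi(v)\,dv$.
4. Return the sample mean of $\tilde q(z^\star,y^\star)$.

Steps 1 and 2 do not use the data. In Theorem 3.1(a), $Rj=O_\eta(\log(N/\varepsilon)+B^2)$.

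### A.2 Missing proofs

**Facts about the band.** For $y\ge0$,
$$s(y)=y^2/2-\log N+\log(\sqrt{2\pi}\,\Phi(y)).$$
The last term is increasing and lies in $(0,1)$. Also $s(0)<0$, and $s'=y+\phi/\Phi\in[\frac12,y+1]$. Thus $I$ is an interval $[t_0,t]$ with $t^2-t_0^2\le6RD$. With $H=\log N+s_0+3RD$, we get
$$4j\le 2H-2\le t^2\le2H,\qquad |I|\le 6RD/t.\tag{2}$$
A subinterval of $I$ on which $s$ rises by $D$ has length at least $D/(2t)$. On $I$,
$$-\log\Phi(y)^N=\int_y^\infty e^{-s(v)}\,dv\le2e^{-s_0}\le2.\tag{3}$$
Finally, $\theta\le1$ gives $RBt\le j/600$. Hence $j\ge600$, and $2B\le t$ because $j\le t^2$.

**Proof of Lemma 3.1.** We have
$$\frac{\Phi(y-b)}{\Phi(y)}=1-\frac{u(y)}N\int_0^be^{vy}e^{-v^2/2}\,dv .$$
The integral is the Laplace transform of a signed measure on $[-B,B]$ with total variation below $2$. Expanding (1) gives $G=\sum_{r<N}u^rG_r$, with $G_0=E_a$. Each $G_r$ is the Laplace transform of a measure on $[-(r+1)B,(r+1)B]$ with total variation at most $\binom{N-1}{r}(2/N)^r\le2^r/r!\le2$. Set $G_r=0$ for $r\ge N$.

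For $r<R$, let $P_r$ be the Taylor polynomial of $G_r$ at $t$ of degree $j-1$. There are three errors to bound.

*Taylor error on the band.* On $I$ we have $u\le1$ and $|G_r^{(j)}|\le2(RB)^je^{RBt}$. By (2) and $j!\ge(j/e)^j$,
$$4At\sum_{r<R}u^r|G_r-P_r|\le8Rt\,e^{RBt}\Big(\frac{32t^2}{D}\cdot\frac{6eR^2BD}{tj}\Big)^j\le8e^{2RBt}\theta^j .$$

*Taylor error on the line.* For every real $y$,
$$|E_a(y)-P_0(y)|\le(eB/j)^je^{Bt}e^{B|y|}|y-t|^j .$$
Under $\phi$, the $L^4$ norm of $e^{B|y|}$ is at most $2e^{2B^2}\le2e^{Bt}$. The $L^{4j}$ norm of $y-t$ is at most $t+\sqrt{2j}\le2t$. By Cauchy–Schwarz, $\|E_a-P_0\|_\phi\le2e^{2Bt}\theta^j$. The two Taylor errors sum to at most $10e^{j/300}\theta^j\le(2\theta)^j$.

*Higher powers of $u$.* These are absent if $R\ge N$. Otherwise $s_0\ge D\ge Bt+1$, and on $I$,
$$4At\sum_{r\ge R}u^r|G_r|\le\tfrac12te^D\cdot4e^{(R+1)Bt-Rs_0}\le e^{2D-Rs_0}.\qquad\square$$

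**Proof of Lemma 3.2.** Write $\|P\|_\infty=\max_{[-t,t]}|P|$, and suppose that not all $P_r$ vanish. The function
$$\Xi(v)=\max_{r<R}\big(\log\|P_r\|_\infty-rv\big)$$
is convex with at most $R$ linear pieces. So one index $r^*$ attains the maximum throughout a subinterval of $[s_0,s_0+3RD]$ of length $3D$. On the middle third of that subinterval, the line with index $r$ lies at least $|r-r^*|D$ below $\Xi$.

Let $I'\subset I$ be the preimage of the middle third under $s$, so that $|I'|\ge D/(2t)$. On $I'$,
$$\sum_{r\ne r^*}u^r|P_r|\le4e^{-D}e^{\Xi(s)}\le\frac{e^{\Xi(s)}}{2A}.$$

The Remez inequality [5] states that $\sup_J|P|\le(4|J|/|E|)^j\sup_E|P|$ for an interval $J$, a measurable $E\subset J$, and $\deg P\le j$. Take $J=[-t,t]$. Then $|P_{r^*}|\ge\|P_{r^*}\|_\infty/A$ outside a set of measure $D/(4t)$. Hence, on a subset of $I'$ of measure at least $D/(4t)\ge1/(2t)$,
$$|W|\ge\frac{e^{\Xi(s)}}{2A}\ge\frac{\|P_0\|_\infty}{2A}.$$
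The first inequality shows that $W\neq0$, which proves uniqueness of the $P_r$. The second gives $\|P_0\|_\infty\le2A\sqrt{2t}\,\|W\|_{L^2(I)}$.

Chebyshev's growth bound [5] gives $|P_0(y)|\le\|P_0\|_\infty\max(1,2|y|/t)^j$ for all real $y$. Since $\int y^{2j}\phi\le j^j$ and $t^2\ge4j$, we get $\|P_0\|_\phi^2\le2\|P_0\|_\infty^2$. $\square$

**Proof of Theorem 3.1.** Section 3.1 bounded the bias by $\varepsilon_0\|q\|$. By (3), on $I$ we have $G\le e^{Bt+2}$ and $K=u\Phi^N\ge e^{-s_0-3RD-2}$. Given the applications, the second moment is therefore
$$\frac1N\sum_l\int_I|\Pi^*q_l|^2\,\frac{G_l}{K}\le16A^2t\,e^{Bt+4+s_0+3RD}\|q\|^2\le e^{s_0+6RD}\|q\|^2 .$$
It remains to choose the parameters.

*(a)* We may assume $\eta\le1$. Let $\Lambda=\log(N/\varepsilon)+CB^2$, with $C$ large in terms of $\eta$, and take
$$R=\lceil4/\eta\rceil,\qquad s_0=\eta\Lambda/2,\qquad D=\eta\Lambda/(12R).$$
Then $t^2\le4\Lambda$, so $32t^2/D\le\kappa:=1536R/\eta$. Take $j=\lfloor D/(2\log\kappa)\rfloor$. For large $C$ we have $8A\le8e^{D/2}\le e^D$ and $j\ge c_\eta\Lambda$, where $c_\eta$ does not depend on $C$. Also $\theta\le1200R^2/(c_\eta\sqrt C)$.

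So for large $C$ the parameters are admissible and $(2\theta)^j\le e^{-2\Lambda}$. Since $2D-Rs_0\le-3\Lambda/2$, we obtain $\varepsilon_0\le e^{-\Lambda}\le\varepsilon$ and $V\le e^{\eta\Lambda}$.

*(b)* Take $R=N$, $s_0=0$, $j=\lceil3L/\log L\rceil$ and $D=j\log(2048N)$. Then $t^2\le8ND$, so $8A\le8(256N)^j\le e^D$ and $\theta\le C_{N,B}/\sqrt j$. For large $L$ the parameters are admissible, and
$$\varepsilon_0\le\exp\big(-(\tfrac12-o(1))\,j\log j\big)\le e^{-L},\qquad V\le e^{6ND}.$$

*(c)* Let $\Lambda=\log N$. Take $R=1$, $j=\lceil7000B\sqrt\Lambda\rceil$, $D=j\log\Lambda$ and $s_0=3D$. For large $N$ we have $t^2\le4\Lambda$. Hence $2\theta\le1/e$ and $32t^2/D\le\Lambda/8$, so the parameters are admissible. They give $\varepsilon_0\le e^{-j}+e^{-D}\le e^{-\sqrt\Lambda}$ and $V\le e^{9D}$.

Bounded $L$ in (b) and bounded $N$ in (c) are covered by (a), after enlarging the constants. $\square$

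**Proof of Proposition 3.1.** Take $\Lambda=\log(N/\varepsilon)+CB^2$, $R=1$, $D=\Lambda$ and $s_0=64\Lambda/(1-\varrho)^2$. Then $t^2=O_\varrho(\Lambda)$. Choosing $j$ and then $C$ as in (a) gives admissible parameters with $(2\theta)^j\le e^{-2\Lambda}$.

Now $G=E_a(1-\tau)/\Phi^{N-1}$, where $\tau(y)$ is the probability that an offer of $y$ is beaten. Given that offer, each rival offer is Gaussian with variance at most $1$ and mean at most $\varrho y+2B$. On $I$ we have $y^2\ge s_0$, so $(1-\varrho)y-2B\ge6\sqrt\Lambda$ and $\tau\le Ne^{-18\Lambda}$. With (3), this gives $|G-E_a|\le e^{Bt-16\Lambda}$ on $I$.

Use this in place of the bound on higher powers of $u$ in Lemma 3.1. It contributes at most $e^{2D-16\Lambda}$ to the bias. The second moment bound is unchanged. $\square$

**Proof of Corollary 3.1.** Form $\bar z\in\mathbb R^d$ by doubling the shown optional features, setting the hidden ones to zero, and keeping the mandatory ones. Let $X(z)$ be $\bar z\bar z^\top$ with its first $k$ diagonal entries halved. In the pool, the pattern is uniform and independent of $\mathbf x$, so $\mathbb E_{\rm pool}X=\Sigma$. By the tower property,
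$$\mathbb E_{\rm pool}[y\bar z]=\mathbb E[f(\mathbf x)\bar z]=\mathbb E[f(\mathbf x)\mathbf x]=:\mathbf c .$$
The queries $X$ and $y\bar z$ have norms at most $4$ and $2$, using the Frobenius norm for $X$.

Take a $(\delta,V)$-correction with $\delta=\varepsilon\lambda^{3/2}/(320B)$, and $n\ge V/\delta^2$. By Markov's inequality, with probability $.99$ the estimates satisfy $\|\hat\Sigma-\Sigma\|_F\le80\delta\le\lambda/2$ and $\|\hat{\mathbf c}-\mathbf c\|_2\le40\delta$. Since $\mathbf w^\top\Sigma\mathbf w\le\mathbb Ef^2$, we have $\|\mathbf w\|_2\le B/\sqrt\lambda$. So $\hat{\mathbf w}=\hat\Sigma^{-1}\hat{\mathbf c}$ obeys
$$\|\hat{\mathbf w}-\mathbf w\|_2\le\frac2\lambda\Big(40\delta+\frac{80\delta B}{\sqrt\lambda}\Big)\le\varepsilon .$$
Theorem 3.1(a) bounds $V$. $\square$

**Proof of Corollary 3.2.** Let $\Delta=\lfloor\log_2(p/\varepsilon)\rfloor$ and $\gamma=\varepsilon/(2p+1)$. We use the following result of Feldman [12, Theorems 3.8 and 4.1]. Suppose we are given a vector with $O(\gamma^{-2})$ nonzero entries that approximates every Fourier coefficient of $f$ of degree at most $\Delta$ within $\gamma$. Then in polynomial time one finds, with high probability, a $[-1,1]$-valued $g$ with $\mathbb E|f-g|\le9\varepsilon$. We output its sign. After rescaling $\varepsilon$, it suffices to produce such a vector.

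Let $S$ be the set of shown features, and let $\varsigma_h=1$ for $h\in S$ and $\varsigma_h=-1$ otherwise. The score is $\sum_{U\subseteq S}\hat f(U)\prod_{h\in U}x_h$. Therefore
$$\mathbb E_{\rm pool}\Big[y\,\mathbf 1\{U\subseteq S\}\prod_{h\in U}x_h\Big]=2^{-|U|}\hat f(U),$$
$$J(U):=\mathbb E_{\rm pool}\Big[(y^2-1)\prod_{h\in U}\varsigma_h\Big]=\sum_{U'\supseteq U}2^{-|U'|}\hat f(U')^2 .$$
The function $J$ decreases as $U$ grows, and $\sum_UJ(U)=1$.

Put $\tau=2^{-\Delta}\gamma^2$, and answer all queries within $\tau/4$. Starting from $\emptyset$, keep a set if its estimated $J$ is at least $3\tau/4$, and test the one-element extensions of kept sets up to size $\Delta$. At most $2/\tau$ sets are kept. They include every $U$ with $|U|\le\Delta$ and $|\hat f(U)|\ge\gamma$.

The first identity gives each kept coefficient within $\gamma/4$. Setting estimates of magnitude below $\gamma/2$ to zero leaves at most $16/\gamma^2$ entries, as required. There are $O(d/\tau)$ queries, each of norm at most $\sqrt2$. Answer each on fresh samples, using Theorem 3.1(a), Chebyshev's inequality and a union bound. $\square$

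**Hiding a type.** Both lower bounds use the following device, as in [17]. Let the mandatory feature $x_{k+1}$ be uniform on $M$ points of $[0,1]$. Give each point an independent random *type*, which fixes the law of the other features and the scores. Every assignment of types defines a valid market. With probability at least $1-n^2/M$, no two samples share $x_{k+1}$. On that event, averaged over assignments, the agents have independent unobserved types and $x_{k+1}$ carries no information. Letting $M\to\infty$, it suffices to compare experiments with unobserved types.

**Proof of Theorem 3.2.** Constants may depend on $k$. Let $\Upsilon=\Phi^{N/2}$, let $j$ be large, and put $T=\sqrt j/(2N)-1$. Let $b_1,\dots,b_j$ be equally spaced from $-\frac14$ to $\frac14$. Let $\ell_i$ be the value at $T$ of the $i$th Lagrange basis polynomial for these nodes. Then $\sum_i\ell_i=1$, and
$$\Gamma:=\sum_i|\ell_i|\le\frac{(4(j-1)(T+1))^{j-1}}{(j-1)!}\le(e\sqrt j)^j .$$

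*Two populations.* Set $x_2=\dots=x_k=0$. Draw type $i$ with probability $|\ell_i|/\Gamma$. Given the type, let $x_1\in\{-1,0,1\}$ have mean $b_i$ and second moment $\frac12\pm\delta\Gamma\operatorname{sgn}\ell_i$, where $\delta\Gamma\le\frac16$. Each value of $x_1$ then has probability at least $1/24$, and $\mathbb Ex_1^2=\frac12\pm\delta$.

Half of the applications have score $x_1$, and the others have score $b_i$. The winning pattern on features $2,\dots,k$ is uniform and independent of everything else observed. Let $P_\pm$ be the law of the first entry of $z^\star$ together with $y^\star$.

Put $F(y)=\sum_i\ell_i\Upsilon(y-b_i)$, $c_{\pm1}=1$ and $c_0=-2$. The density of $P_+-P_-$ is
$$\delta c_a\Upsilon'(y-a)F(y)\ \text{ when $a$ is shown},\qquad \delta F'(y)\sum_ac_a\Upsilon(y-a)\ \text{ at a blank}.$$
A shift of $y$ by at most $1$ changes $\Upsilon$ and $\Upsilon'$ by a factor of at most $Ce^{C|y|}$. So each density of $P_-$ is at least $ce^{-C|y|}\Upsilon\Upsilon'$. Since $\sum_a c_a=0$, also $|\sum_ac_a\Upsilon(y-a)|\le Ce^{C|y|}\Upsilon'(y)$. Hence
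$$\chi^2(P_+,P_-)\le C\delta^2\int(F^2+F'^2)\,\Omega\,dy,\qquad\Omega=e^{C|y|}\phi/\Phi .$$

*$F$ is close to a distant shift of $\Upsilon$.* Cramér's inequality [2, 22.14.17] gives $|\phi^{(i)}(v)|\le\sqrt{i!}\,e^{-v^2/4}$. By the Leibniz rule, $|\Upsilon^{(i)}(v)|\le(N/2)^i\sqrt{i!}\,e^{-v^2/4}$ for $i\ge1$. The Lagrange remainder formula now gives
$$|F(y)-\Upsilon(y-T)|+|F'(y)-\Upsilon'(y-T)|\le C\sqrt j\,\frac{(\sqrt j/4)^j}{\sqrt{j!}}\,\psi(y)\le C2^{-j}\psi(y),$$
where $\psi(y)=\sup_{\zeta\ge-1/4}e^{-(y-\zeta)^2/4}$.

The weight $\Omega$ has Gaussian decay on the right and at most exponential growth on the left, so $\int\psi^2\Omega<\infty$. For $y\le T/2$,
$$\Upsilon(y-T)^2+\Upsilon'(y-T)^2\le Ce^{-T^2/8}\psi(y)^2 .$$
For $y>T/2$ the same sum is bounded, and $\int_{T/2}^\infty\Omega\le Ce^{-T^2/16}$. Thus $\chi^2(P_+,P_-)\le C\delta^2e^{-c'j}$ for some $c'>0$.

Take $j=\lfloor\log n/(3\log\log n)\rfloor$ and $\delta=n^{-1/2}e^{c'j/4}$. Then $\Gamma\le n^{1/3}$, so $\delta\Gamma\to0$. Also $n\chi^2\to0$, so $n$ samples cannot distinguish $P_+$ from $P_-$. As $M\to\infty$, the value of $\mathbb Ex_1^2$ in the random market converges in probability to $\frac12\pm\delta$. An estimator with error below $\delta/2$ with probability $2/3$ in every market would distinguish the two, a contradiction. $\square$

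**Proof of Theorem 3.3.** Define $\beta>0$ by $N\phi(\beta)=1$, so that $\beta=\Theta(\sqrt k)$. Let $j$ be the largest even integer at most $\beta/8$. With $\operatorname{shc}v=\sinh(v)/v$, put
$$\Psi(y)=y\operatorname{shc}^2(y/4)\,\Big[\big(1-y^2/\beta^2\big)\operatorname{shc}^2(2y/\beta)\Big]^j .$$
This entire function has exponential type $\frac12+4j/\beta\le1$.

*Two score distributions.* For real $v$ we have $(1+v^2/4)\sin^2v\le v^2$. This is clear for $|v|\ge2$, and otherwise follows from $\csc^2v\ge v^{-2}+\frac13$. So the bracket in $\Psi$ has modulus at most $1$ on the imaginary axis, and the $L^2$ norm of $\Psi$ on that axis is bounded by an absolute constant.

By the Paley–Wiener theorem, $\Psi(y)=\int_{-1}^1e^{ay}\rho(a)\,da$ for a real $\rho$ with $\|\rho\|_2\le C$. Choose an absolute constant $c_1>0$ so that $d\nu=c_1e^{a^2/2}\rho(a)\,da$ has total variation at most $1$. Then
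$$\int E_a(y)\,d\nu(a)=c_1\Psi(y).$$
Integrate this identity against $\phi(y)$ and against $y\phi(y)$. Since $\Psi$ is odd, $\nu$ has total mass zero. Since $y\Psi(y)\ge0$ on $\mathbb R$ and $y\Psi(y)\ge y^2/2$ on $[-1,1]$, we get $\int a\,d\nu\ge c_2$ for an absolute $c_2>0$.

Write $\nu=\mu_+-\mu_-$ with $\mu_\pm$ probability measures on $[-1,1]$. Let $\mathcal A_\pm$ be the multiset of $N/2$ equally spaced quantiles of $\mu_\pm$. The average of a smooth $g$ over $\mathcal A_\pm$ is within $\frac2N\int_{-1}^1|g'|$ of $\int g\,d\mu_\pm$.

*Two markets.* Set all optional features to zero. In market $\pm$, the patterns showing $x_1$ receive the scores $\mathcal A_\pm$ and the others receive $\mathcal A_\mp$. A type is a uniformly random ordering of the scores within each half. For every assignment of types,
$$\pi=\pm\int a\,d\nu+O(1/N).$$
Replacing $y$ by $\operatorname{sgn}y$ in the definition of $\pi$ also gives a constant gap, so the lower bound applies to bounded queries as well.

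With the type unobserved, the winning pattern is uniform within its half, independently of the wage. The wage $y^\star$ has the same law in both markets. Given $y^\star=y$, the two halves win in the ratio $Z_\pm(y):Z_\mp(y)$, where
$$Z_\pm(y)=\sum_{a\in\mathcal A_\pm}\frac{E_a(y)}{\Phi(y-a)}.$$
So the total variation distance for one sample is the expectation of $|Z_+-Z_-|/(Z_++Z_-)$ at $y^\star$.

Since all scores lie in $[-1,1]$,
$$\Pr(y^\star>\beta+\sqrt\beta)\le e^{-\beta(\sqrt\beta-1)},\qquad\Pr(y^\star<\beta-\sqrt\beta)\le\Phi(\beta-2)^N\le\exp(-e^{\beta-1/2}).$$
On the range $|y-\beta|\le\sqrt\beta$ we have $\Phi(y-a)=1-O(e^{-\beta^2/3})$ and $|\log E_a(y)|=O(\beta)$. Also $|1-y^2/\beta^2|\le3/\sqrt\beta$ and $1/N\le e^{-\beta^2/2}$. So on this range
$$\frac{|Z_+-Z_-|}{Z_++Z_-}\le e^{O(\beta)}\big(|\Psi(y)|+e^{-\beta^2/3}\big)\le e^{O(\beta)}\beta^{-j/2}.$$
The total variation distance is therefore $\exp(-\Omega(\beta\log\beta))$ per sample, and distinguishing the markets requires $\exp(\Omega(\sqrt k\log k))$ samples. $\square$
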